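# Contrastive Amplification Forgets the Hierarchy in Deep Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Yu, Chen and Ganguli (2020) argue that contrastive learning finds the latent variables of a hierarchical latent tree model because a covariance operator amplifies the selectivity of lucky nodes. Their argument holds the Jacobian constant. We show that this assumption cannot be removed once the depth $L$ reaches three. On a tree of polarity $\rho$, gradient flow from almost every initialization makes a scalar-output ReLU network discard all but one part of the object. Its correlation with the root ends at most $\rho$, even when correlation near $1$ is attainable. From almost every positive initialization, the output retains only one small patch and the correlation falls to at most $\rho^{L-2}$. This includes initializations that already represent every latent variable. We also determine, up to constants and for all widths, the weight norm needed to reach a given correlation. Constant correlation costs squared norm $\Theta(L^2\rho^{-L})$, while the same contrastive objective is available for $\Theta(L)$. This gives a weight decay threshold of order $\rho^L/L^2$ for the triplet and InfoNCE losses.

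## 1. Introduction

A central question about self-supervised learning is why hidden layers come to represent variables that nobody has labeled. Tian et al. (2020) study it for data drawn from a hierarchical latent tree model (HLTM) and a ReLU network wired like the same tree. They show that the simple contrastive loss updates each layer through a positive semi-definite *covariance operator*, and that some nodes are weakly selective at initialization. If the Jacobian above these nodes is held constant, the operator increases their selectivity. They leave the analysis of a changing Jacobian open.

In this paper, we let the Jacobian change and find that the conclusion reverses. A subtree with larger weights has a larger Jacobian, so it is amplified faster than its siblings. With three or more layers this feedback selects a winner. Recovering a high-level latent variable, however, requires pooling evidence from many subtrees. Selectivity therefore diverges while correlation with the latent variable is lost.

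We first prove this for the training dynamics. One branch of the root wins almost surely, with no assumption on the ReLU gates (Theorem 1). If the gates settle, only one subtree of height two survives (Theorem 2). That hypothesis holds for almost every positive initialization, which gives an explicit example of unlearning (Theorem 3).

We then show that a better optimizer would not help. We determine the weight cost of every level of correlation (Theorem 4), and prove that every global optimum is within a constant factor of a single pixel in its correlation with the root (Theorem 5). Both results hold for arbitrary widths and signs.

## 2. Related Works

Jing et al. (2022) and Tian (2022) show that contrastive learning in linear networks can collapse the *rank* of a representation. Tian (2023) treats one and two nonlinear layers, including disjoint receptive fields. Our collapse concerns the *part of the input* that is used. Rank one would suffice for a binary root, and the effect is absent with two layers. Ren et al. (2026) prove that deep networks learn a different hierarchical model, using labels, weight sharing and layerwise training.

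The closest dynamical work is on competition between pathways. Shi et al. (2022) find that features concentrate on single pathways of wide deep linear networks. Saxe et al. (2022) describe a race between paths when gates are prescribed. Kim and Lee (2026) show that large steps can restore symmetry in linear networks. Kumar and Haupt (2025) prove blow-up and directional convergence for homogeneous correlation objectives with locally Lipschitz gradients, a condition that excludes ReLU. Our Theorem 1 is an almost-sure statement at finite width with freely changing ReLU gates, and Theorem 2 identifies the surviving subtree. The race in Theorem 1 is modeled on Rubin's argument for reinforced urns (Davis, 1990).

It is known that weight norms induce sparsity in deep linear architectures (Gunasekar et al., 2018; Dai et al., 2021). Theorem 4 instead optimizes over all nonlinear predictors of a given accuracy. Its proof uses the link between reconstruction on trees and electrical networks (Evans et al., 2000), in the concave-recursion form of Pemantle and Peres (2010).

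## 3. Overall framework

**The generative model.** We use the symmetric binary HLTM, with states coded as $\pm1$. Take the complete $d$-ary tree of depth $L$, with $d\ge2$ and root $o$. A vertex $v$ has depth $|v|$ and height $L-|v|$. The root variable $z=z_o$ is uniform. Independently on each edge, a child equals its parent with probability $(1+\rho)/2$, where $0<\rho<1$. The input $x$ consists of the leaf variables, or *pixels*. Augmentation keeps $z$ and resamples everything else.

Suppose $g$ depends only on pixels below $v$, and $u$ is the ancestor $k$ levels above $v$. Then $\mathbb E[z_ug]=\rho^k\mathbb E[z_vg]$, so
$$|\mathrm{Corr}(g,z_u)|\le\rho^k.\tag{1}$$

**The neural network.** Each vertex $v$ carries $n_v\ge1$ nodes, and each leaf $i$ carries the single node $f_i=x_i$. The edge above $v$ has its own matrix $W_v$. With $\psi(t)=\max(t,0)$,
$$f_u=\psi\Big(\sum_{v\in\mathrm{ch}(u)}W_vf_v\Big).$$
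The output $f=f_o$ omits $\psi$. We write $\|W\|^2=\sum_v\|W_v\|_F^2$. The *block* $B_v$ consists of $W_v$ and all weights below $v$. The blocks of the root's children are the *branches*.

**Selectivity and correlation.** The output selectivity and normalized correlation are
$$s(W)=\mathbb E[zf(x)],\qquad \mathrm{NC}(W)=\mathrm{Corr}(s^\top f,z),$$
with $\mathrm{NC}=0$ if $s=0$. For scalar output, $\mathrm{NC}=|\mathrm{Corr}(f,z)|$. Tian et al. analyze selectivity in their theory and measure normalized correlation in their experiments.

**The objective.** Let $r_+$ and $r_-$ be half the squared output distances of a positive and a negative pair. By the law of total variance, the simple contrastive loss is $\mathbb E[r_+-r_-]=-\|s\|^2$. Put
$$F(W)=\tfrac12\|s(W)\|^2.$$
Let $K_l$ be the backpropagated derivative of $f$ with respect to the vector $w_l$ of layer-$l$ weights, so that $K_l^\top w_l=f$. The covariance operator update of Tian et al. is
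$$\mathbb V_z\big[\mathbb E[K_l\mid z]\big]\,w_l=\mathbb E[zK_l]\,s=\nabla_{w_l}F.$$
Thus amplification with the true Jacobian is gradient ascent on $F$.

The architecture can represent the latent variables. When $dρ^2>1$, which is the Kesten–Stigum regime, define
$$r_*=\Big(1+\frac{4(1-\rho^2)}{d\rho^2-1}\Big)^{-1/2}.$$
This number does not depend on $L$, and it tends to $1$ as $d\to\infty$ or $\rho\to1$.

**Proposition 1 (A network that represents every latent).** *Let $d\rho^2>1$ and set all weights to $1$. Then every node at every vertex $u$ has correlation greater than $r_*$ with $z_u$.*

All proofs are in the Appendix.

## 4. Collapse under the Covariance Operator

### 4.1 One part wins

Suppose the output is scalar. Since the root has no nonlinearity, $s=\sum_cs_c(B_c)$ is a sum over branches. Gradient flow is the inclusion $\dot W\in s\,\partial s$, where $\partial$ is the Clarke subdifferential. If $s(W(0))=0$, nothing moves. Otherwise let $\sigma$ be the sign of $s(W(0))$. After a change of time, the flow is
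$$\dot B_c\in\sigma\,\partial s_c(B_c)\quad\text{for every branch }c.\tag{2}$$

ReLU flows need not be unique, so we fix a convention. For each branch, sign and unit-norm initial value, choose any maximal solution $B(t)$, measurably in the initial value. From the initial value $aB(0)$, with $a>0$, use the rescaled solution $aB(a^{L-2}t)$. The theorem holds for every such choice. Whenever the flow is unique, the convention returns that flow.

**Theorem 1 (Almost-sure collapse to one part).** *Let $L\ge3$, with scalar output and arbitrary hidden widths. For Lebesgue-almost every $W(0)$ with $s(W(0))\neq0$, the flow blows up at a finite time $T$. Exactly one branch diverges, the others remain bounded, and*
$$|s(W(t))|\to\infty,\qquad \limsup_{t\to T}\mathrm{NC}(W(t))\le\rho.$$
*Suppose further that the initial weights are independent and either all centered Gaussian or all centered uniform, with at most $D$ weights per branch. Outside an event of probability at most $\eta$, no losing branch ever grows in norm by a factor above $(4d^2D/\eta)^{1/(L-2)}$.*

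For example, take $\rho=0.1$ and $d=20000$. The architecture attains correlation above $0.99$, and training ends at no more than $0.1$.

Intuitively, each branch has its own explosion time, and two such times are almost never equal. All parts of the object are equally informative, so the data give no reason to prefer the winner.

### 4.2 One patch wins

We now allow any output dimension and use discrete steps:
$$W_{t+1}=W_t+\alpha\|W_t\|^{2-2L}\,\nabla F(W_t).\tag{3}$$
The scalar factor keeps the relative step size bounded. Gradients are computed by backpropagation with $\psi'(0)=0$. Write $U_t=W_t/\|W_t\|$.

A *gate pattern* $G$ declares each hidden node open or closed on each input. With these gates prescribed, the selectivity is a polynomial $s_G(W)$. Let $G(W)$ be the pattern that the ReLUs actually produce. A run *settles* if $s_{G(U_t)}$ is the same polynomial for all large $t$. This holds in particular if the gates eventually stop changing. The Jacobian still changes with the weights.

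A *patch* is a subtree of height two, which has $d^2$ pixels. A network is *supported on a patch* if its weights vanish outside that subtree and the path joining it to the root.

**Theorem 2 (Collapse to one patch).** *Let $L\ge3$ and fix any widths. There is $\alpha_0>0$ such that the following holds for each $0<\alpha<\alpha_0$ and almost every initialization. If the run settles, then either $s(U_t)=0$ for all large $t$, or $U_t$ converges to a network that has $s\ne0$ and is supported on a patch. In both cases*
$$\lim_{t\to\infty}\mathrm{NC}(W_t)\le\rho^{L-2}.$$

The next theorem has no hypothesis on the trajectory. It concerns positive initial weights, for which every node starts out lucky.

**Theorem 3 (Training unlearns the latents).** *Let $L\ge3$ and $0<\alpha<\alpha_0$. For almost every initialization with positive weights, $U_t$ converges to a network supported on a patch. If $u$ is an ancestor of this patch of height $h\ge3$, then every node $j$ at $u$ satisfies*
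$$\lim_{t\to\infty}|\mathrm{Corr}(f_{u,j},z_u)|\le\rho^{h-2}.$$
*This includes every output node. If $d\rho^2>1$, there is a nonempty open set of positive initializations at which every node has correlation above $r_*$ with its own latent variable.*

A single pixel has correlation $\rho^h$ with its ancestor of height $h$. Training therefore takes these nodes from depth-independent accuracy to within a constant factor of one pixel.

### 4.3 Discussion and Remarks

**Depth three is the threshold.** For $L=2$ and scalar output, let $w_j$ and $a_j$ be the incoming and outgoing weights of hidden node $j$. The symmetry $(z,x)\mapsto(-z,-x)$ gives $s=\frac{\rho^2}{2}\sum_ja_j\mathbf 1^\top w_j$. Under (2), every quantity $a_j+\sigma\mathbf 1^\top w_j/\sqrt d$ grows at the same exponential rate $\rho^2\sqrt d/2$. Almost surely none of them is zero, so every branch survives.

**Linear networks.** The proof of Theorem 2 also applies when all gates are permanently open. Every such run settles, so linear tree networks collapse to a patch from almost every initialization, with arbitrary signs.

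## 5. The Weight Cost of Learning the Root

The results above concern particular dynamics. We now show that the objective itself favors collapse. For any fixed widths, define
$$\mathrm{Cost}(r)=\inf\{\|W\|^2:\ \|s(W)\|\ge1,\ \mathrm{NC}(W)\ge r\}.$$
By homogeneity, the largest value of $F$ on the unit sphere subject to $\mathrm{NC}\ge r$ is $\frac12\mathrm{Cost}(r)^{-L}$. No constant in this section depends on $L$ or on the widths.

**Theorem 4 (Sharp cost of correlation).** *Let $L\ge2$ and $1\le m\le L$.*

*(a) For every $c>0$ there is $c_1=c_1(d,\rho,c)>0$ such that*
$$\mathrm{Cost}(c\rho^{L-m})\ge c_1L\,(m\rho^{-m})^{m/L}.$$

*(b) If $d\rho^2>1$, there are $c_0,C_1>0$ depending only on $d,\rho$ such that*
$$\mathrm{Cost}(c_0\rho^{L-m})\le C_1L\,(m\rho^{-m})^{m/L}.$$

*(c) If $d\rho^2>1$ and $r\in(0,r_*]$ is fixed, then as $L\to\infty$,*
$$\mathrm{Cost}(r)=\Theta(L^2\rho^{-L}),\qquad\text{whereas}\qquad\mathrm{Cost}(0)=\Theta(L).$$

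At equal weight norm, the best network with constant correlation therefore achieves only a fraction $\rho^{L^2}L^{-L}e^{O(L)}$ of the optimal objective.

Intuitively, an accurate network should spread over about $L\rho^{-2j}$ vertices at depth $j$. Dividing a layer's weight among them shrinks each edge, and these losses multiply across all $L$ layers. The same principle locates the optimum.

**Theorem 5 (Global optima have one-pixel accuracy).** *Let $L\ge3$ and $0<\gamma\le1$. If $W\ne0$ and $F(W)$ is at least $\gamma$ times the maximum of $F$ at the same norm, then*
$$\mathrm{NC}(W)\le C(d,\rho,\gamma)\,\rho^L.$$

### 5.1 More general loss functions

Theorem 4 also applies to losses that do not drive the weights to infinity. Put $u_k=r_+-r_{k-}$ for $H$ negative pairs. The soft triplet loss, with $H=1$, is $\tau\log(1+e^{(u_1+r_0)/\tau})$. The InfoNCE loss is $\log(1+\sum_ke^{u_k/\tau})$. Fix $H,\tau,r_0$, and let $\mathcal L(W)$ be the expectation of either loss, without output normalization.

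**Corollary 1 (Weight decay threshold).** *Let $d\rho^2>1$ and fix $r\in(0,r_*]$. Let $\lambda_c$ be the supremum of those $\lambda$ for which some network with $\mathrm{NC}(W)\ge r$ satisfies $\mathcal L(W)+\lambda\|W\|^2<\mathcal L(0)$. Then $\lambda_c=\Theta(\rho^L/L^2)$ as $L\to\infty$.*

Above this exponentially small level, no network with correlation $r$ improves on the zero network.

## 6. Conclusion and Future Works

Amplification by the covariance operator increases output selectivity, but from depth three onward it does not preserve the latent hierarchy. This occurs in the symmetric HLTM with population gradients and any amount of over-parameterization. The constant-Jacobian calculation of Tian et al. (2020) therefore does not extend to the true dynamics. Their experiments use InfoNCE with a normalized output, which our theorems do not cover. An explanation of those experiments must use at least one feature that the amplification argument omits.

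We have not proved collapse to a single patch for runs whose gates never settle. For the general ReLU flow we obtain collapse to one part, and only for scalar output. Our dynamical results concern the limit of training and do not exclude a benefit from early stopping. Weight sharing and normalization layers are also left open.

## Appendix A. Basic Setting (Section 3)

### A.1 Lemmas

**Lemma 1 (Averages over symmetric subtrees).** *Consider a subtree containing the root, with $N_j$ vertices at depth $j$, in which vertices of equal depth have equally many children. Let $M_j=\rho^{-j}N_j^{-1}\sum_{|v|=j}z_v$, summed over the subtree. Then*
$$\mathbb E[zM_j]=1,\qquad \mathrm{Var}\,M_j=1+(1-\rho^2)\sum_{l=1}^j\frac{\rho^{-2l}}{N_l},\qquad \mathbb EM_j^4\le C(\rho)(\mathrm{Var}\,M_j)^2.$$

*Proof.* This is the classical second moment computation. Write
$$M_j=z+\sum_{1\le|v|\le j}\frac{\rho^{-|v|}}{N_{|v|}}\,(z_v-\rho z_{\mathrm{parent}(v)}).$$
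Ordered by depth, the terms in parentheses are martingale differences of variance $1-\rho^2$ and magnitude at most $2$. This gives the two identities. Azuma's inequality gives the fourth moment bound. ∎

### A.2 Proposition 1

The claim is trivial for leaves. For $v$ of height one, put $Y_v=\psi(\sum_{i\in\mathrm{ch}(v)}x_i)$. Since $\psi(t)-\psi(-t)=t$ and $\psi$ is 1-Lipschitz,
$$\mathbb E[Y_v\mid z_v]=\text{const}+\tfrac{d\rho}{2}z_v,\qquad \mathrm{Var}(Y_v\mid z_v)\le d(1-\rho^2).$$
A node at a vertex $u$ of height $h\ge1$ computes a positive multiple of $g=2(d\rho)^{-h}\sum_vY_v$, summed over the subtree of $u$.

Condition on all latents of height at least one. The $Y_v$ are then independent, and the mean of $g$ is $M_{h-1}$ plus a constant, where Lemma 1 is applied to the full subtree of $u$. Hence $\mathbb E[z_ug]=1$ and
$$\mathrm{Var}\,g\le1+(1-\rho^2)\Big(\sum_{j=1}^{h-1}(d\rho^2)^{-j}+4(d\rho^2)^{-h}\Big)<r_*^{-2}.\qquad∎$$

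## Appendix B. Training Dynamics (Section 4)

### B.1 Lemmas

The monotonicity and blow-up estimates in the first lemma follow Lyu and Li (2020) and Kumar and Haupt (2025).

**Lemma 2 (A single branch).** *Let $g$ be locally Lipschitz, semialgebraic and positively homogeneous of degree $L\ge3$. Let $B$ be a maximal solution of $\dot B\in\partial g(B)$ on $[0,T)$. Then $T<\infty$ if and only if $g(B(t))>0$ for some $t$. In that case $\|B\|$ and $g(B)$ tend to infinity. In all cases, with $t/\infty=0$,*
$$\|B(t)\|\le\|B(0)\|\,(1-t/T)^{-1/(L-2)}.\tag{4}$$

*Proof.* We use the chain rule of Davis et al. (2020). For such a $g$ and an absolutely continuous curve $B$, at almost every time $\frac{d}{dt}g(B)=\langle\xi,\dot B\rangle$ for all $\xi\in\partial g(B)$. Thus $\dot g=\|\dot B\|^2$.

Put $R=\|B\|$. Euler's identity gives $\frac{d}{dt}R^2=2\langle B,\dot B\rangle=2Lg$. If $g\le0$ throughout, then $R$ is nonincreasing, so $T=\infty$ and (4) holds.

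Suppose $g>0$ at time $t_0$. From then on, Cauchy–Schwarz gives
$$\frac{d}{dt}\frac{g}{R^L}=\frac{\|\dot B\|^2-L^2g^2/R^2}{R^L}\ge0.$$
Let $\gamma>0$ be the value of $g/R^L$ at $t_0$. Then $\frac{d}{dt}R^{2-L}\le-L(L-2)\gamma$, so
$$T-t_0\le\frac{R(t_0)^2}{L(L-2)\,g(B(t_0))}.\tag{5}$$
Maximality gives $R\to\infty$, and so $g\ge\gamma R^L\to\infty$.

By (5), $\frac{d}{dt}R^2\le2R^2/((L-2)(T-t))$ whenever $g>0$. This inequality is trivial when $g\le0$. Integrating it gives (4). ∎

A *path polynomial* is a vector $p(W)$ whose entries are linear combinations of products of the $L$ scalar weights along paths from a pixel to an output node. Every $s_G$ is a path polynomial.

**Lemma 3 (Branching is unstable).** *Let $p$ be a path polynomial and $P=\frac12\|p\|^2$. Let $U$ be a critical point of $P$ on the unit sphere with $P(U)>0$. If $U$ is not supported on a patch, then the Hessian of $P$ on the sphere has a positive eigenvalue at $U$.*

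*Proof.* Suppose every vertex of height at least three had at most one child with a nonzero block. Descending from the root would then show that $U$ is supported on a patch. So some vertex of height $h\ge3$ has two children whose blocks have squared norms $b_1,b_2>0$.

Write $p=p_0+p_1+p_2$, where $p_i$ collects the paths through the $i$th of these children, for $i=1,2$. Then $p_i$ is homogeneous of degree $h$ in its own block, and the other two terms do not involve that block. Criticality and Euler's identity give $\nabla P(U)=2LP(U)\,U$. Taking the inner product with each block gives
$$h\langle p,p_i\rangle=2LP(U)\,b_i>0,\qquad i=1,2.$$

Scale the two blocks by $(1+\epsilon/b_1)^{1/2}$ and $(1-\epsilon/b_2)^{1/2}$. This curve stays on the sphere, and along it
$$p(\epsilon)=p_0+(1+\epsilon/b_1)^{h/2}p_1+(1-\epsilon/b_2)^{h/2}p_2.$$
Therefore
$$\frac{d^2P}{d\epsilon^2}\Big|_{\epsilon=0}=\|p'(0)\|^2+\frac h2\Big(\frac h2-1\Big)\sum_{i=1}^2\frac{\langle p,p_i\rangle}{b_i^2}>0.$$
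At a critical point, this second derivative is the Hessian evaluated on the tangent of the curve. ∎

**Lemma 4 (Generic convergence).** *Let $P$ be as in Lemma 3, and let $\Phi_P(U)$ be the normalization of $U+\alpha\nabla P(U)$. For all sufficiently small $\alpha>0$:*

1. *$\Phi_P$ is a local diffeomorphism of the sphere.*
2. *Every orbit converges to a critical point, and $P$ is nondecreasing along it.*
3. *For almost every starting point, the Hessian at the limit has no positive eigenvalue.*

*Proof.* As $\alpha\to0$, the map $\Phi_P$ tends to the identity in $C^1$. This proves the first claim.

Put $\hat P(W)=P(W)/\|W\|^{2L}$. On the sphere, $\Phi_P(U)$ is the normalization of $U+\alpha_U\nabla\hat P(U)$, where $\alpha_U=\alpha/(1+2L\alpha P(U))$. The vector $\nabla\hat P(U)$ is tangent to the sphere, and the Hessian of $\hat P$ is bounded on $\{\|W\|\ge1\}$. For small $\alpha$, Taylor's theorem gives
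$$\hat P(U_{t+1})-\hat P(U_t)\ge\tfrac12\alpha_{U_t}\|\nabla\hat P(U_t)\|^2\ge\tfrac12\|\nabla\hat P(U_t)\|\,\|U_{t+1}-U_t\|.\tag{6}$$

We now follow Absil et al. (2005). Let $U_*$ be an accumulation point and $e_t=\hat P(U_*)-\hat P(U_t)$, which decreases to zero. If some $e_t=0$, then (6) makes the orbit stationary. Otherwise we use the Łojasiewicz inequality for the analytic function $\hat P$. It gives $\theta\in(0,1)$ and $C$ such that $e_t^{1-\theta}\le C\|\nabla\hat P(U_t)\|$ whenever $U_t$ is near $U_*$. By (6) and concavity,
$$\|U_{t+1}-U_t\|\le(2C/\theta)(e_t^\theta-e_{t+1}^\theta)$$
in that neighborhood. The right side telescopes, so an orbit that comes close enough to $U_*$ never leaves and has finite length. It converges to $U_*$, which is a fixed point and hence critical.

At a critical point, $D\Phi_P=I+\alpha_U\,\mathrm{Hess}\,P$ on the tangent space. Lee et al. (2019, Theorem 2) prove the following for a $C^1$ self-map of a manifold with everywhere invertible derivative. The starting points that converge to a fixed point where the derivative has an eigenvalue of modulus above one form a null set. This gives the third claim. ∎

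### B.2 Theorem 1

Fix a sign $\sigma$, and let $T_c(B)$ be the blow-up time of branch $c$ started at $B$. By our convention,
$$T_c(aB)=a^{2-L}T_c(B).\tag{7}$$
Fix $c'\ne c$ and the initial value of branch $c'$. By (7), the condition $T_c=T_{c'}<\infty$ holds for at most one point on each ray of initial values of branch $c$. By Fubini's theorem in polar coordinates, finite ties form a null set. Discard these sets for both signs and all pairs.

If $\sigma s(W(0))>0$, then some $\sigma s_c$ is positive initially. By Lemma 2, $T=\min_cT_c$ is finite, and it is attained by a unique branch $c$. This branch has $|s_c|\to\infty$. By (4), the other branches stay bounded on $[0,T)$, so their total contribution to $f$ is bounded by some $C$. By (1), the contribution of branch $c$ has standard deviation at least $|s_c|/\rho$. Near time $T$,
$$\mathrm{NC}\le\frac{|s_c|+C}{|s_c|/\rho-C}\longrightarrow\rho.$$

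For the last statement, write $B_c(0)=R\,\Theta$ with $R$ independent of $\Theta$, and let $D'\le D$ be the dimension of the branch.

- In the Gaussian case, take $R$ to be the Euclidean norm of the standardized entries. By Stirling's bound, the density of $\log R$ is at most $\sqrt{D'/\pi}$.
- In the uniform case, take $R$ to be the sup norm of the entries rescaled to $[-1,1]$. The density of $\log R$ is $D'e^{D'y}$ on $y\le0$.

Both densities are at most $D$. By (7), for a given sign and pair, the probability that both times are finite and $|\log T_c-\log T_{c'}|\le\delta$ is at most $2D\delta$.

There are at most $d^2$ choices of sign and pair. Take $\delta=\eta/(2d^2D)$. Outside an event of probability $\eta$, every losing branch $c'$ has $1-T/T_{c'}\ge1-e^{-\delta}\ge\delta/2$. Now apply (4). ∎

### B.3 Theorem 2

There are finitely many gate patterns. Choose $\alpha_0$ so that Lemma 4 holds for all $P_G=\frac12\|s_G\|^2$.

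By homogeneity, (3) induces a map $U_{t+1}=\Phi(U_t)$ that agrees at each point with one of the maps $\Phi_{P_G}$. These are local diffeomorphisms, so preimages of null sets under $\Phi$ are null. Hence almost every run avoids, at all times, the exceptional sets of Lemma 4 for all $G$.

Suppose such a run settles on the polynomial $p$, and put $P=\frac12\|p\|^2$. Its tail is an orbit of $\Phi_P$. It therefore converges to a critical point $U_*$ whose Hessian has no positive eigenvalue.

If $P(U_*)=0$, monotonicity gives $s(U_t)=p(U_t)=0$ along the tail. Otherwise $U_*$ is supported on a patch, by Lemma 3. Continuity gives $s(U_*)=p(U_*)\ne0$, so $\mathrm{NC}$ is continuous at $U_*$. Finally, (1) gives $\mathrm{NC}(U_*)\le\rho^{L-2}$. ∎

### B.4 Theorem 3

**The run settles.** Let $Z$ be the set of weights for which some first-layer pre-activation vanishes on some input. It is null, so by B.3 almost every run avoids it.

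Suppose $U\notin Z$ has positive entries. If the first gate of a path is open, then all its later gates are open. For a first-layer weight vector $w$, the symmetry $(z,x)\mapsto(-z,-x)$ gives
$$\mathbb E\big[zx_i\mathbf 1\{w^\top x>0\}\big]=\tfrac12\mathbb E[zx_i]=\rho^L/2.$$
So $s_{G(U)}$ is the polynomial $p$ in which every path has coefficient $\rho^L/2$. The gradient of $P=\frac12\|p\|^2$ is then positive, and the next iterate is positive. By induction, the run settles on $p$ and has $P>0$. By Theorem 2, it converges to some $U_*$ supported on a patch, with $p(U_*)\ne0$.

**No node above the patch vanishes.** Fix an ancestor $u$ of the patch. Let $w_j$ and $a_j$ be the incoming and outgoing weight vectors of its node $j$. Let $S$ list, for the nodes of the children of $u$, the sums of path products from the pixels, multiplied by $\rho^L/2$. The computation above shows that $\mathbb E[zf_{u,j}]=S^\top w_j$ along the run. By continuity, this also holds at $U_*$.

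If $u\ne o$, there is a nonnegative backpropagated vector $b$, independent of $j$, such that
$$\nabla_{w_j}P=(b^\top a_j)S,\qquad\nabla_{a_j}P=(S^\top w_j)b.$$
If $u=o$, there is no $a_j$, and $\nabla_{w_j}P=(S^\top w_j)S$. In both cases, each step multiplies the weight vectors of all nodes at $u$ by one common nonnegative matrix.

Initially there is $\epsilon>0$ such that $(w_j,a_j)\ge\epsilon(w_k,a_k)$ entrywise for all $j,k$. These inequalities therefore persist, and they hold at $U_*$.

Since $p(U_*)\ne0$ and every surviving path passes through $u$, some node $k$ has $S^\top w_k>0$ at $U_*$. Hence every node $j$ does. Each $f_{u,j}$ is thus nonconstant at $U_*$, and its correlation with $z_u$ is continuous there. It depends only on the patch, so (1) gives the bound $\rho^{h-2}$.

The final assertion follows from Proposition 1 and continuity. ∎

## Appendix C. Weight Cost (Section 5)

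### C.1 Lemmas

A *unit flow* is a family $q_v\ge0$ with $q_o=1$ and $q_v=\sum_{c\in\mathrm{ch}(v)}q_c$ at every non-leaf vertex. Write $u\preceq v$ if $u$ is a non-root vertex on the path from the root to $v$, including $v$. The first lemma is the usual balancing argument (Neyshabur et al., 2015).

**Lemma 5 (Weights as a flow).** *Suppose $s(W)\ne0$, and put $g=s^\top f/\|s\|$. There are a unit flow $q$ and $0<\mu\le\|W\|^2/L$ such that, for all real inputs $x,y$,*
$$|g(x)-g(y)|\le\sum_i\beta_i|x_i-y_i|,\qquad\beta_i=\mu^{L/2}\prod_{v\preceq i}\sqrt{q_v}.$$

*Proof.* The function $g$ is computed by a scalar-output network of norm at most $\|W\|$. Among such networks with the given hidden widths, choose one, $W'$, of least norm.

At a hidden vertex $v$, multiplying the incoming matrices by $a>0$ and dividing $W'_v$ by $a$ preserves $g$. Minimality at $a=1$ gives $\|W'_v\|_F^2=\sum_{c\in\mathrm{ch}(v)}\|W'_c\|_F^2$. So all layers have the same squared norm $\mu$, and $q_v=\|W'_v\|_F^2/\mu$ defines a unit flow. The inequality follows by induction up the tree, since $\psi$ is 1-Lipschitz. ∎

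The next lemma is a form of the capacity bound of Pemantle and Peres (2010). We prove the version that we need.

**Lemma 6 (Concentrated flows carry little information).** *There is $\kappa=\kappa(\rho)>0$ with the following property. For a unit flow $q$ and $A>0$, put*
$$V(v)=\sum_{u\preceq v}\rho^{-2|u|}q_u,\qquad\mathcal H=\{\text{leaves }i:V(i)\ge A\}.$$
*Every function $g$ of the pixels in $\mathcal H$ satisfies $\mathbb E[zg]^2\le\mathrm{Var}(g)/(\kappa A)$.*

*Proof.* Let $\varphi(t)=t\,\mathrm{artanh}\,t$, which is at least $t^2$. The function $\rho^2/\varphi(\rho t)-1/\varphi(t)$ is continuous and positive on $(0,1]$, with $1/\varphi(1)=0$. It tends to $(1-\rho^2)/3$ as $t\to0$. Its infimum $\kappa$ is therefore positive, and
$$\varphi(\rho t)\le\frac{\rho^2}{\kappa+1/\varphi(t)}.\tag{8}$$

Let $\pi_v$ be the conditional mean of $z_v$ given the pixels of $\mathcal H$ in the subtree of $v$, and put $J_v=\mathbb E\varphi(\pi_v)\in[0,\infty]$. Then $4J_v$ is the symmetrized Kullback–Leibler divergence between the laws of these pixels given $z_v=1$ and $z_v=-1$. This divergence adds over conditionally independent observations. The pixels in the subtree of a child $c$ alone give $z_v$ the conditional mean $\rho\pi_c$. By (8) and Jensen's inequality,
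$$J_v=\sum_{c\in\mathrm{ch}(v)}\mathbb E\varphi(\rho\pi_c)\le\sum_{c\in\mathrm{ch}(v)}\frac{\rho^2}{\kappa+1/J_c}.\tag{9}$$

We claim that, whenever $V(v)<A$,
$$\rho^{2|v|}J_v\le\frac{q_v}{\kappa(A-V(v))}.\tag{10}$$
At such a leaf, $J_v=0$. At an internal vertex $v$, (9) shows that a child $c$ contributes at most $\rho^{2|c|}/(\kappa+1/J_c)$ to the left side. We check that this is at most $q_c/(\kappa(A-V(v)))$, using $V(c)-V(v)=\rho^{-2|c|}q_c$.

- If $V(c)\ge A$, the contribution is at most $\rho^{2|c|}/\kappa=q_c/(\kappa(V(c)-V(v)))$, which suffices.
- If $V(c)<A$ and $q_c>0$, induction gives $1/J_c\ge\kappa\rho^{2|c|}(A-V(c))/q_c$. Substituting gives the required bound.
- If $q_c=0$, then $V(c)<A$, and induction gives $J_c=0$.

Summing over $c$ proves (10). At the root, $\mathbb E\pi_o^2\le J_o\le1/(\kappa A)$. Since $\mathbb E[zg]=\mathrm{Cov}(\pi_o,g)$, Cauchy–Schwarz completes the proof. ∎

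### C.2 Theorem 4

Put $k=L-m$.

**Lower bound.** Suppose $\|s\|\ge1$ and $r=\mathrm{NC}(W)\ge c\rho^k$. Take $g,q,\mu,\beta$ from Lemma 5, so that $\mathbb E[zg]=\|s\|=r\,\mathrm{sd}(g)$. Apply Lemma 6 with $A=4/(\kappa r^2)$.

Let $\tilde g$ be $g$ with all pixels outside $\mathcal H$ set to zero. Then $|g-\tilde g|\le\epsilon$, where $\epsilon=\sum_{i\notin\mathcal H}\beta_i$. Hence
$$\|s\|\le\mathbb E[z\tilde g]+\epsilon\le\frac r2\big(\mathrm{sd}(g)+\epsilon\big)+\epsilon\le\frac{\|s\|}2+\frac{3\epsilon}2,$$
and so $\epsilon\ge1/3$.

Fix $i\notin\mathcal H$, and let $q_1,\dots,q_L\le1$ be the flow values along its path. We have $\sum_{j>k}\rho^{-2j}q_j<A$. The inequality of arithmetic and geometric means, applied to these $m$ terms, gives
$$\prod_{j=1}^Lq_j\le\Big(\frac{A\rho^{2k}}m\Big)^m\rho^{m(m+1)}\le\Big(\frac{\Lambda\rho^m}m\Big)^m,\qquad\Lambda=\max\Big(1,\frac4{\kappa c^2}\Big).$$
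There are $d^L$ leaves, so $1\le3d^L\mu^{L/2}(\Lambda\rho^m/m)^{m/2}$. Rearranging proves (a):
$$\|W\|^2\ge L\mu\ge\frac{L}{3d^2\Lambda}\,(m\rho^{-m})^{m/L}.$$

**Construction.** Fix $K\ge1$. Put $N_j=1$ for $j\le k$. For $1\le i\le m$, let $N_{k+i}$ be the least power of $d$ that is at least $\min(d^i,Km\rho^{-2i})$. Since $\rho^{-2}<d$, consecutive ratios belong to $\{1,d\}$. Now replace $N_L$ by $N_{L-1}$, which lowers it by a factor of at most $d$. Choose a subtree with these level sizes, as in Lemma 1.

Use one node at each vertex of the subtree. Give each of its depth-$j$ edges the weight $aN_j^{-1/2}$, with $a>0$, and set all other weights to zero. Then $\|W\|^2=La^2$.

Each first-layer node sees one pixel, and $\psi(x_i)=(1+x_i)/2$. All later pre-activations are nonnegative. The output is therefore
$$f=\text{const}+\tfrac12a^L\rho^LN_L\Big(\prod_{j=1}^LN_j^{-1/2}\Big)M_L.$$
Choose $a$ so that the coefficient of $M_L$ is one. Then $\|s\|=1$. Since $\prod_jN_j\le(dKm)^m\rho^{-m(m+1)}$,
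$$\|W\|^2\le4dK\rho^{-3}\,L\,(m\rho^{-m})^{m/L}.$$

Put $\delta_i=(d\rho^2)^{-i}+1/(Km)$. The quantity $\rho^{-2i}/N_{k+i}$ is at most $\delta_i$ for $i<m$, and at most $d\delta_m$ for $i=m$. By Lemma 1,
$$\mathrm{NC}(W)^{-2}=\mathrm{Var}\,M_L\le\rho^{-2k}\Big[1+(1-\rho^2)\Big(\frac1{d\rho^2-1}+\frac1K+d\delta_m\Big)\Big].$$
Taking $K=1$ and using $\delta_m\le2$ proves (b).

For (c), take $m=L$ and $K=\max(1,d\rho^2-1)$. Then $\delta_L\to0$, so $\mathrm{NC}(W)\ge r_*$ for large $L$. Together with (a), this gives $\mathrm{Cost}(r)=\Theta(L^2\rho^{-L})$.

Finally, a single path with weights $a$ has $\|s\|=a^L\rho^L/2$, so $\mathrm{Cost}(0)\le4L\rho^{-2}$. Conversely, Lemma 5 and $g(0)=0$ give $\|s\|\le d^L\mu^{L/2}$, so $\mathrm{Cost}(0)\ge L/d^2$. ∎

### C.3 Theorem 5

Rescale so that $\|W\|^2=L$. Comparison with a single path of unit weights gives $\|s\|\ge\sqrt\gamma\,\rho^L/2$. Apply Lemma 5, noting that $\mu\le1$ and $\beta_i\le1$. Let $v_l(i)$ be the ancestor of leaf $i$ at height $l$. By Hölder's inequality,
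$$\sum_i\sqrt{\beta_i}\le\sum_i\prod_{l=0}^3q_{v_l(i)}^{1/4}\le\prod_{l=0}^3(d^l)^{1/4}=d^{3/2}.\tag{11}$$

**The selectivity is small.** Let $\Delta_i\le\beta_i$ be half the largest change in $g$ caused by flipping pixel $i$. Generate the tree by letting each child copy its parent with probability $\rho$, and otherwise take a fresh uniform sign. Use the same randomness for both root values. The two inputs then differ at each given pixel with probability $\rho^L$. Hence
$$\|s\|\le\rho^L\sum_i\Delta_i\le d^{3/2}\rho^L.\tag{12}$$

**The variance is not small.** By (11) and (12),
$$\sqrt\gamma/2\le\sum_i\Delta_i\le d^{3/2}\sqrt{\max_i\Delta_i}.$$
So two inputs $x,x'$ satisfy $|g(x)-g(x')|\ge2\delta$, where $\delta=\gamma/(4d^3)$.

Let $I=\{i:\sqrt{\beta_i}\ge\delta/(4d^{3/2})\}$. By (11), $|I|\le4d^3/\delta$ and $\sum_{i\notin I}\beta_i\le\delta/4$. Changing pixels outside $I$ therefore changes $g$ by at most $\delta/2$.

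It follows that $|g(y)-g(y')|\ge\delta$ whenever $y$ agrees with $x$ on $I$ and $y'$ agrees with $x'$ on $I$. Each of these two disjoint sets of inputs has probability at least $p_0=((1-\rho)/2)^{4d^3/\delta}$. For independent samples $y,y'$,
$$\mathrm{Var}\,g=\tfrac12\mathbb E\big(g(y)-g(y')\big)^2\ge p_0^2\delta^2.$$
With (12), this gives $\mathrm{NC}(W)\le d^{3/2}\rho^L/(p_0\delta)$. ∎

### C.4 Corollary 1

Both losses have the form $\ell(u_1,\dots,u_H)$, where $\ell$ is nonnegative and convex, has bounded Hessian, and satisfies $b:=\sum_k\partial_k\ell(0)>0$. Also $\mathbb Eu_k=-\|s\|^2$.

Nonnegativity and convexity give
$$\mathcal L(0)-\mathcal L(W)\le\min\big(\ell(0),b\|s\|^2\big)\le\max(\ell(0),b)\,\|s\|^{2/L}.$$
If $\mathrm{NC}(W)\ge r$, homogeneity gives $\|W\|^2\ge\|s\|^{2/L}\,\mathrm{Cost}(r)$. Hence $\lambda_c\le\max(\ell(0),b)/\mathrm{Cost}(r)=O(\rho^L/L^2)$.

For the converse, take the network constructed for Theorem 4(c), and shrink it so that its output is $\epsilon M_L$ plus a constant, with $\epsilon\le1$. By Lemma 1, $\mathbb EM_L^4$ is bounded uniformly in $L$. Taylor's theorem gives
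$$\mathcal L(0)-\mathcal L(W)\ge b\epsilon^2-C\epsilon^4.$$
For a small $\epsilon$ independent of $L$, the right side is a positive constant. Since $\|W\|^2=O(L^2\rho^{-L})$, we get $\lambda_c=\Omega(\rho^L/L^2)$. ∎
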